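# The sample complexity of a given statistical query algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund's self bounding method analyzes generalization for one given learning algorithm, whose code is known. We determine how much this knowledge is worth in the worst case. Answering $k$ adaptive statistical queries with constant accuracy takes about $\sqrt k$ examples when the queries come from an adversary who holds secrets about the distribution. For a known algorithm it has been open whether the non-adaptive cost, about $\log k$, is enough. We construct an explicit deterministic algorithm with $k$ queries for which every oracle, regardless of running time, needs $\Omega(\sqrt k/\alpha)$ examples to achieve accuracy $\alpha$. This settles the Bayesian version of adaptive data analysis over unrestricted domains. The bound also applies to any other way of selecting a good hypothesis from the algorithm's class. We then give an oracle that uses the code and needs only about $\sqrt{\log N}$ examples, where $N$ is the number of leaves in Freund's query tree. The lower bound shows that this dependence on $N$ is optimal.

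## 1 INTRODUCTION

A statistical query (SQ) algorithm [11] learns by asking for the probabilities of events. An oracle estimates these probabilities from a training set. If $k$ queries are fixed in advance, then $O(\alpha^{-2}\log k)$ examples suffice for accuracy $\alpha$. If each query depends on earlier answers, the algorithm can overfit the training set.

Freund [9] approached this problem by using the fact that the algorithm is *given*. We can inspect it and see what it would do with other answers. From this he obtained bounds that depend only on the queries the algorithm is likely to reach, and he asked whether some method of this kind is optimal. His oracle returns empirical frequencies, but an oracle that knows the algorithm could do much more. It could add noise, set examples aside, correct for the bias of each query, or explore every possible continuation before it answers. Can such an oracle run every $k$-query algorithm from $\mathrm{polylog}(k)$ examples?

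We show that it cannot. One fixed algorithm needs $\Omega(\sqrt k/\alpha)$ examples, whatever the oracle. For constant $\alpha$ this is, up to logarithmic factors, the number that suffices when nothing at all is known about the algorithm.

The result has a simple interpretation. Take a complete binary tree of depth $k$ and a population of voters, each of whom prefers one of the two children at every node. We poll $m$ random voters and learn all their preferences. We must then name a path from the root to a leaf on which every turn is preferred by at least one percent of the population. Such a path always exists, and $O(\log k)$ voters suffice to estimate the support for all the turns of any fixed path. We prove that finding one takes $\Omega(\sqrt k)$ voters.

Section 2 proves the lower bound. Section 3 shows what knowledge of the code does provide: an oracle whose sample size is governed by the square root of the logarithm of the size of the query tree.

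### 1.1 RELATION TO OTHER WORK

The reuse of a sample by an unknown analyst was studied by Dwork et al. [5]. Bassily et al. [1] showed that $\tilde O(\sqrt k/\alpha^2)$ examples suffice. A recent mechanism of Lyu, as reported in [4], needs $\tilde O(\sqrt k/\alpha+\alpha^{-4})$. Following Hardt and Ullman [10], Steinke and Ullman [14] proved a lower bound of order $\sqrt k/\alpha$. In these lower bounds the analyst knows the distribution and uses secret keys to hide its queries from the oracle. An oracle that is given the analyst's code learns the distribution and needs no data.

Elder [7] proposed a model that removes this asymmetry. The distribution is drawn from a public prior, and the analyst knows nothing else about it. He proved negative results for restricted families of oracles. Nissim, Stemmer and Tsfadia [13] studied the closely related balanced model and obtained a lower bound for computationally efficient oracles, assuming identity-based encryption. Feldman et al. [8, Section 3.3] observe that, by the minimax theorem, Elder's model is equivalent to the model of a known analyst. They report that the existing negative results are either computational or limited to special oracles. Our lower bound has neither restriction.

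Our construction borrows from fingerprinting codes [16, 14] the idea of scoring each example by its correlation with the answers and discarding examples whose scores are unusual. The Beta prior, and an averaged form of Equation (4), appear in Steinke and Ullman [15]. The new ingredients are a way of discarding examples without any secret, and an analysis that remains valid when the oracle sees all future branches.

Langford and Blum [12] developed Freund's method into efficiently computable bounds based on the branching of the query tree. Our upper bound applies to this tree a known technique from differential privacy, in which only ambiguous decisions are charged [3, 2].

## 2 A LOWER BOUND FOR A GIVEN SQ ALGORITHM

Examples $(x,y)\in X\times\{0,1\}$ are drawn independently from a distribution $\mathcal D$, and $\mathrm{err}(h)=\mathbf P[h(x)\ne y]$. A query is a binary predicate $\chi$ of an example, and $P_\chi$ is the probability that it holds. An answer is *$\alpha$-accurate* if it is within $\alpha$ of $P_\chi$.

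An *oracle* is any randomized procedure that receives a sample $S\sim\mathcal D^m$ and answers the queries. It may be designed for the particular algorithm and for a known prior over $\mathcal D$. Its running time is not limited.

Our algorithm reads an answer as "yes" if it is at least $1/2$, and as "no" otherwise. We call a reply *$\alpha$-legal* if it is "yes" and $P_\chi\ge 1/2-\alpha$, or if it is "no" and $P_\chi\le 1/2+\alpha$. Every $\alpha$-accurate answer gives an $\alpha$-legal reply.

**Theorem 1** *Let $0<\epsilon\le 1/8$, $0<\alpha\le 1/2-2\epsilon$ and $k\ge 6400/(\epsilon\alpha^2)$. There are a finite domain $X$, a finite hypothesis class $H$, a family $\mathcal F$ of distributions with a prior $\pi$ on it, and a deterministic SQ algorithm* **Track** *that makes at most $k$ queries, with the following properties.*

1. *For every $\mathcal D\in\mathcal F$ and every sequence of $\alpha$-legal replies,* **Track** *outputs $h\in H$ with $\mathrm{err}(h)\le\epsilon$.*

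2. *Consider any randomized procedure that receives*
$$m<2^{-47}\,\epsilon^{5/2}\,\frac{\sqrt k}{\alpha}\tag{1}$$
*examples and outputs $h\in H$. Then $\mathrm{err}(h)\ge 1-\epsilon$ with probability at least $1-2\epsilon$ over $\mathcal D\sim\pi$, the sample, and the procedure's coins.*

Any oracle combined with **Track** is a procedure of the kind in part 2. This gives the following consequence.

**Corollary 2** *If $m$ satisfies (1) and $\mathcal D\sim\pi$, then every oracle, with probability at least $1-2\epsilon$, gives* **Track** *a reply that is not $\alpha$-legal. In particular, some answer is not $\alpha$-accurate.*

We first explain the idea. An example carries a separate block of bits for every possible history of the interaction. Along a history, the example accumulates a score, which measures its agreement with the replies. The distribution replaces a block by noise if the score has strayed from the centers recorded in that history. The algorithm does not know where the population's scores are centered, so it asks the oracle for their median. Accurate replies therefore keep most of the population informative. However, the examples used to produce those replies agree with them too well, so their scores drift away and they become useless.

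We now define the construction. Set
$$L=\lfloor\sqrt k/2\rfloor,\qquad B=L/\sqrt\epsilon,\qquad \theta=\frac{2\alpha}{1-\epsilon},\qquad \beta=\left(\frac{2^{-20}\epsilon}{\alpha}\right)^2 .$$
The assumptions of Theorem 1 imply
$$L\ge\sqrt k/4,\qquad L\le B\le\alpha L^2/20,\qquad \theta\le 1-3\epsilon .\tag{2}$$

**Histories.** Let $G=\{iL: i\in\mathbb Z,\ |i|\le L\}$. A *move* is a pair $(a,c)$ consisting of a sign vector $a\in\{-1,1\}^L$ and a *center* $c\in G$. A *history* is a sequence
$$v=((a_1,c_1),\ldots,(a_r,c_r)),\qquad 0\le r\le L .$$
We write $v_j$ for its prefix of length $j$. We call $v$ *complete* if $r=L$, and we denote the set of incomplete histories by $V$.

**Instances.** An instance is a table $x=(x_u)_{u\in V}$ of blocks $x_u\in\{-1,1\}^L$. Its *score* at $v$ is
$$\sigma_v(x)=\sum_{j=1}^r\langle a_j,x_{v_{j-1}}\rangle .$$
We say that $x$ is *live* at $v$ if $|\sigma_{v_j}(x)-c_j|\le 3B$ for all $1\le j\le r$. Every instance is live at the empty history. An instance that is live at $v$ is live at all prefixes of $v$. Whether $x$ is live at $v$ depends only on its blocks at proper prefixes of $v$.

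**Distributions.** A parameter is a table $p=(p_u)_{u\in V}$ with $p_u\in[-1,1]^L$. To draw an instance from $\mathcal D_p$, first draw independent signs $Z_{u,i}$ with means $p_{u,i}$. Then go through $V$ in order of length. If $x$ is live at $u$, set $x_u=Z_u$. Otherwise fill $x_u$ with fresh uniform signs. The label is always $1$.

**Hypotheses.** For a complete history $v$, let $h_v(x)=1$ if $x$ is live at $v$, and $h_v(x)=0$ otherwise. The class is
$$H=\{h_v:\ v\text{ is complete and }c_L\ge\alpha L^2/2\}.$$

The algorithm is given in Figure 1. It makes $L(3L+1)\le k$ queries.

---

1. Let $v$ be the empty history.
2. Repeat for $j=1,\ldots,L$:
   - (a) For each $i\le L$, query "$x_{v,i}=1$". Set $a_{j,i}=1$ if the reply is yes, and $a_{j,i}=-1$ otherwise.
   - (b) For each $c\in G$, query "$\sigma_v(x)+\langle a_j,x_v\rangle\le c$". Let $c_j$ be the least $c$ whose reply is yes, or $L^2$ if there is none.
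   - (c) Append $(a_j,c_j)$ to $v$.
3. If $c_L\ge\alpha L^2/2$, output $h_v$. Otherwise output a fixed member of $H$.

Figure 1: the algorithm **Track**.

---

For a parameter $p$ and a history $v$, define
$$M_j=\sum_{i=1}^j\langle a_i,p_{v_{i-1}}\rangle .$$
The first lemma says that most of the population stays live when the centers follow $M_j$, and that little of it does when they do not.

**Lemma 3** *Fix $p$ and a history $v$ of length $r$, and let $x\sim\mathcal D_p$.*

1. *If $|c_j-M_j|\le 2B$ for all $1\le j<r$, then $|\sigma_v(x)-M_r|\le B$ with probability at least $1-\epsilon$. If the condition also holds for $j=r$, then $x$ is live at $v$ with probability at least $1-\epsilon$.*
2. *If $x$ is live at $v$ with probability greater than $\epsilon$, then $|c_j-M_j|\le 4B$ for all $1\le j\le r$.*

**Proof:** Let $U_j=\sum_{i\le j}\langle a_i,Z_{v_{i-1}}\rangle$. This is a sum of at most $L^2$ independent signs, and its mean is $M_j$. By Kolmogorov's maximal inequality, the event
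$$E=\{|U_j-M_j|\le B\text{ for all }j\le r\}$$
has probability at least $1-L^2/B^2=1-\epsilon$. If $x$ is live at $v_{j-1}$, then $\sigma_{v_j}(x)=U_j$.

Suppose that $E$ holds, that $x$ is live at $v_{j-1}$, and that $|c_j-M_j|\le 2B$. Then $|\sigma_{v_j}(x)-c_j|\le 3B$, so $x$ is live at $v_j$. Part 1 follows by induction.

Under the assumption of part 2, there is an outcome in $E$ for which $x$ is live at $v$. For this outcome, $|c_j-M_j|\le|c_j-U_j|+|U_j-M_j|\le 4B$ for every $j$. ■

Next we define the prior. Under $\pi_0$, all the entries $p_{u,i}$ are independent, with density
$$\frac{\Gamma(\beta+1/2)}{\Gamma(1/2)\,\Gamma(\beta)}\,(1-t^2)^{\beta-1},\qquad -1<t<1 .$$
Equivalently, $(1+p_{u,i})/2$ has the $\mathrm{Beta}(\beta,\beta)$ distribution.

Call an entry *weak* if its absolute value is at most $\theta$. Call $p$ *good* if, for every complete history $v$, at most a quarter of the $L^2$ entries of $p_{v_0},\ldots,p_{v_{L-1}}$ are weak. The family $\mathcal F$ consists of the distributions $\mathcal D_p$ with $p$ good. The prior $\pi$ is $\pi_0$ conditioned on $p$ being good.

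**Lemma 4** *Under $\pi_0$, the parameter is good with probability at least $1-2^{-L^2}$.*

**Proof:** Log-convexity of $\Gamma$ gives $\Gamma(\beta+1/2)\le\sqrt\beta\,\Gamma(\beta)$. For $|t|\le\theta$, Equation (2) gives
$$(1-t^2)^{\beta-1}\le\frac1{1-\theta^2}\le\frac1{3\epsilon}.$$
Also $\theta\le 16\alpha/7$ and $\Gamma(1/2)>1.7$. An entry is therefore weak with probability at most
$$\frac{2\theta\sqrt\beta}{3\epsilon\,\Gamma(1/2)}\le\frac{\alpha\sqrt\beta}{\epsilon}=2^{-20}.$$

By a union bound over sets of entries, a fixed complete history has more than $L^2/4$ weak entries with probability at most $2^{L^2}2^{-5L^2}$. The number of complete histories is $(2^L(2L+1))^L\le 2^{3L^2}$. A second union bound finishes the proof. ■

**Lemma 5** *If $p$ is good and all the replies are $\alpha$-legal for $\mathcal D_p$, then* **Track** *outputs $h\in H$ with $\mathrm{err}(h)\le\epsilon$.*

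**Proof:** Let $v$ be the complete history that the algorithm builds. We first show by induction that $|c_j-M_j|\le 2B$ for every $j$.

Assume this for all rounds before $j$. By Lemma 3, the score queried in step 2(b) lies in $[M_j-B,M_j+B]$ with probability at least $1-\epsilon$. Since $\epsilon<1/2-\alpha$, the reply must be no when $c<M_j-B$ and yes when $c\ge M_j+B$. As $|M_j|\le L^2$, it follows that $c_j\ge M_j-B$.

If $M_j+B\le L^2$, then $G$ has a point in $[M_j+B,M_j+B+L]$, and so $c_j\le M_j+2B$. Otherwise $c_j\le L^2<M_j+B$. This completes the induction. By Lemma 3, an instance is live at each prefix of $v$ with probability at least $1-\epsilon$.

Now consider step 2(a) at a prefix $u$, and let $\lambda\ge 1-\epsilon$ be the probability of being live at $u$. The $i$th query has probability $(1+\lambda p_{u,i})/2$. If $p_{u,i}$ is not weak, then $\lambda|p_{u,i}|>2\alpha$, so the only legal reply gives the sign of $p_{u,i}$. Such an entry contributes at least $\theta$ to $M_L$. A weak entry contributes at least $-\theta$. Since $p$ is good,
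$$M_L\ge\theta L^2/2\ge\alpha L^2 .$$
By (2), $c_L\ge M_L-2B\ge\alpha L^2/2$. The algorithm therefore outputs $h_v$, whose error is at most $\epsilon$. ■

We turn to the lower bound. The sample contains a block for every history, so a learner can search exponentially many histories for a favorable one. An estimate that holds on average for each history would not rule this out. The next lemma gives an identity that holds for all samples and all histories at once.

For a sample $S$, let $S_u$ be the multiset of its instances that are live at $u$. Define
$$\mu_u=\frac{\sum_{x\in S_u}x_u}{|S_u|+2\beta},\qquad \widehat M_j=\sum_{i=1}^j\langle a_i,\mu_{v_{i-1}}\rangle .$$
For a complete history $v$, let $\tau(x)$ be the largest $j\in\{1,\ldots,L\}$ such that $x$ is live at $v_{j-1}$.

**Lemma 6** *Let $p\sim\pi_0$ and $S\sim\mathcal D_p^m$. Given $S$, the entries $p_{u,i}$ are independent, with means $\mu_{u,i}$. Moreover, for every sample $S$ and every complete history $v$,*
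$$\sum_{x\in S}\left(\sigma_{v_{\tau(x)}}(x)-\widehat M_{\tau(x)}\right)=2\beta\,\widehat M_L .\tag{3}$$

**Proof:** The probability of an instance is
$$\mathcal D_p(x)=\prod_{u\in V}\prod_{i=1}^L\frac{1+\mathbf 1[x\text{ is live at }u]\,p_{u,i}\,x_{u,i}}2 .$$
Liveness is a function of $x$ and $u$ alone, so the likelihood of $S$ factors over the entries of $p$. The posterior is therefore a product distribution.

Suppose that $n_+$ members of $S_u$ have $x_{u,i}=1$ and $n_-$ have $x_{u,i}=-1$. Then $(1+p_{u,i})/2$ has posterior $\mathrm{Beta}(\beta+n_+,\beta+n_-)$. The posterior mean of $p_{u,i}$ is $(n_+-n_-)/(n_++n_-+2\beta)=\mu_{u,i}$.

The definition of $\mu_u$ can be rewritten as
$$\sum_{x\in S_u}(x_u-\mu_u)=2\beta\mu_u .\tag{4}$$
Set $u=v_{j-1}$, take the inner product with $a_j$, and sum over $j=1,\ldots,L$. An instance $x$ appears on the left exactly for $j\le\tau(x)$. This gives (3). ■

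**Proof of Theorem 1:** Part 1 is Lemma 5.

For part 2, first draw $p$ from $\pi_0$. Write the procedure's output as $h_v$, where $c_L\ge\alpha L^2/2$. Condition on $S$ and on the procedure's coins. This fixes $v$ and leaves $p$ with the posterior of Lemma 6. The differences $M_j-\widehat M_j$ are then partial sums of independent centered variables, with total variance at most $L^2$. By Kolmogorov's inequality, with probability at least $1-\epsilon$,
$$|M_j-\widehat M_j|\le B\qquad\text{for all }j\le L .\tag{5}$$

We show that (5) implies $\mathrm{err}(h_v)\ge 1-\epsilon$. Suppose that (5) holds and the error is smaller. Part 2 of Lemma 3 then gives
$$|c_j-\widehat M_j|\le 5B\qquad\text{for all }1\le j\le L .\tag{6}$$

Take $x\in S$ and write $\tau=\tau(x)$. Since $x$ is live at $v_{\tau-1}$, Equation (6) gives
$$\sigma_{v_{\tau-1}}(x)-\widehat M_{\tau-1}\le 8B .$$
This also holds when $\tau=1$, since both terms on the left are then zero. One further move changes the difference by at most $2L\le 2B$. Each term on the left of (3) is therefore at most $10B$.

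On the other hand, (6) and (2) give
$$\widehat M_L\ge\alpha L^2/2-5B\ge\alpha L^2/4 .$$
Substituting both estimates in (3), we get $10Bm\ge\beta\alpha L^2/2$. Hence
$$m\ge\frac{\beta\alpha L\sqrt\epsilon}{20}\ge\frac{2^{-40}\epsilon^{5/2}\sqrt k}{80\,\alpha},$$
which contradicts (1).

Thus, under $\pi_0$, the event $\mathrm{err}(h_v)<1-\epsilon$ has probability at most $\epsilon$. By Lemma 4, conditioning on $p$ being good at most doubles this probability. ■

### 2.1 DISCUSSION

The bound is nearly tight. The queries of **Track** come in $2L$ batches, so using a fresh sample for each batch costs $O(\sqrt k\,\alpha^{-2}\log k)$ examples. For constant $\alpha$, no method of reusing data improves on this by more than a factor of $O(\log k)$. When $k\ge\alpha^{-6}$, the upper bound reported in [4] shows that the dependence on $\alpha$ is also optimal, up to logarithmic factors. For $k=O(\alpha^{-2})$, the usual $\Omega(\alpha^{-2})$ bound for a single query already gives $\Omega(\sqrt k/\alpha)$.

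The statement about voters in the introduction is Corollary 2 with $\alpha=0.49$ and $\epsilon=0.005$. The runs of **Track** form a binary tree, which we pad to depth $k$. An example votes at each node according to the predicate asked there. A turn is $\alpha$-legal exactly when at least one percent of the population votes for it.

Nissim, Stemmer and Tsfadia [13] showed that balanced attacks with the structure of the earlier ones imply key agreement. Such attacks cannot succeed against an unbounded oracle. In them, the analyst ends up knowing the correct answer to a query on which the oracle fails. **Track** never knows anything that the oracle does not. It only leads the oracle to a query that neither of them can answer.

Theorem 1 has two limitations. First, each example has $2^{O(k)}$ bits, although a query reads at most $k$ of them. Second, part 2 concerns selection from the class $H$, as in Freund's setting. It gives no lower bound for a learner that may output an arbitrary classifier. Corollary 2 concerns only the answers to the queries and is not affected by this second limitation.

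## 3 AN UPPER BOUND IN TERMS OF THE QUERY TREE

Knowing the algorithm does help when few of its decisions are ambiguous. Let $\mathbf A$ be a deterministic SQ algorithm that makes at most $k$ queries on any run. Let $\mathrm{NEXT}(s,a)$ be the state it reaches from state $s$ on receiving the real answer $a$.

Following [9], the *query tree* $\mathcal T_{\mathbf A}(\mathcal D,\alpha)$ is rooted at the initial state. The children of a state are the distinct states reached from it by $\alpha$-accurate answers. Let $N$ be the number of leaves. This number depends on $\mathcal D$ and is unknown to the oracle.

Freund's argument shows that the empirical frequencies $\hat P_\chi$ are accurate with probability $1-\delta$ once $m$ is of order $\alpha^{-2}\log(kN/\delta)$. The oracle in Figure 2 replaces $\log N$ by its square root, at the cost of a polylogarithmic factor in $k/(\alpha\delta)$. We write $\mathrm{Lap}(b)$ for a fresh Laplace variable of scale $b$.

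---

**Input:** the algorithm $\mathbf A$, a sample $S$, parameters $\alpha,\delta$, and a budget $R$.

Set $\Lambda=\ln(k/(\alpha\delta))$ and $b=\alpha/(1024\Lambda)$. Run the following phase repeatedly until $\mathbf A$ halts. Give up if it has not halted after $R$ phases.

1. Draw $\xi=\mathrm{Lap}(b)$.
2. At the current state $s$, with query $\chi$, compute the margin
$$\rho=\min\Big(1,\ \inf\{|a-\hat P_\chi|:\ \mathrm{NEXT}(s,a)\ne\mathrm{NEXT}(s,\hat P_\chi)\}\Big).$$
3. If $\rho+\mathrm{Lap}(2b)>\alpha/4+\xi$, answer $\hat P_\chi$ and return to step 2.
4. Otherwise set $\tilde P=\hat P_\chi+\mathrm{Lap}(b)$. If two answers within $\alpha/2$ of $\tilde P$ lead to different states, choose such a pair by a fixed rule depending on $s$ and $\tilde P$, and answer with one of the two by tossing a fair coin. If there is no such pair, answer $\tilde P$. End the phase.

Figure 2: the oracle **Margin**.

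---

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $\alpha,\delta\in(0,1/2)$, let $R$ be a positive integer, and suppose that*
$$m\ge C\,\frac{\sqrt R}{\alpha^2}\,\ln^{3/2}\frac{k}{\alpha\delta}.$$
*For every $\mathbf A$ and $\mathcal D$, with probability at least $1-\delta$, all the answers given by* **Margin** *are $\alpha$-accurate. If also $R\ge 4\log_2N+8\ln(1/\delta)$, then with probability at least $1-2\delta$ all the answers are $\alpha$-accurate and $\mathbf A$ runs to completion.*

The proof uses three known facts. A procedure is *$(\eta,\gamma)$-private* if $\mathbf P[E\mid S]\le e^\eta\,\mathbf P[E\mid S']+\gamma$ for every set $E$ of outputs and all samples $S,S'$ that differ in one example.

- **(F1)** Suppose each of $f_1,f_2,\ldots$ changes by at most $1/m$ when one example is replaced. Releasing $f_1+\mathrm{Lap}(b)$ is $(1/(mb),0)$-private. For a fixed $T$ and a single draw $\xi=\mathrm{Lap}(b)$, releasing the first $t$ with $f_t+\mathrm{Lap}(2b)\le T+\xi$ is $(2/(mb),0)$-private [6, Theorems 3.6 and 3.23].
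- **(F2)** For every $\gamma'>0$, the adaptive composition of $r$ procedures that are each $(\eta,\gamma)$-private is $\big(\eta\sqrt{2r\ln(1/\gamma')}+r\eta(e^\eta-1),\ r\gamma+\gamma'\big)$-private [6, Theorem 3.20].
- **(F3)** Suppose an $(\eta,\gamma)$-private procedure outputs a predicate $\chi$, where $\eta<1/3$, $0<\gamma<\eta/4$ and $m\ge 2\eta^{-2}\ln(1/\gamma)$. Then $\mathbf P[|\hat P_\chi-P_\chi|\ge 18\eta]\le\gamma/\eta$ [1, Theorem 7.2 of the full version].

**Proof of Theorem 7:** A run uses at most $3k$ Laplace variables. Except with probability $3ke^{-32\Lambda}\le\gamma_1:=e^{-31\Lambda}$, all of them have absolute value at most $\alpha/16$. In that case we say that the noise is small.

We first show that the sequence of states is private. The margin $\rho$ is a 1-Lipschitz function of $\hat P_\chi$. If two values lead to the same state, their margins are truncated distances to the same set. If they lead to different states, both margins are at most the distance between them.

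Fix the starting state of a phase, and two samples that differ in one example. Follow the empirical answers for each sample until the first state $s$, if there is one, at which the next states differ. At $s$ both margins are at most $1/m\le\alpha/8$. If the noise is small, the phase therefore ends at $s$ or earlier. Forcing it to end by $s$ changes its law by at most $\gamma_1$ in total variation.

In the forced phase, the states visited are determined by the stopping index, $\tilde P$ and the coin, in the same way for both samples. By (F1), the two forced laws are within a factor $e^{\eta_0}$ of each other, where $\eta_0=3/(mb)\le 1$. Hence the original phase is $(\eta_0,4\gamma_1)$-private.

There are at most $\min(R,k)$ phases, and $\eta_0\sqrt{R\Lambda}\le 3072\,\alpha/C$. By (F2) with $\gamma'=\gamma_1$, for large enough $C$ the whole sequence of states is $(\alpha/72,e^{-29\Lambda})$-private.

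Apply (F3) to each of the at most $k$ queries. Except with probability
$$\gamma_1+72k\,e^{-29\Lambda}/\alpha\le\delta,$$
the noise is small and every query asked satisfies $|\hat P_\chi-P_\chi|\le\alpha/4$. Call this event $E$. On $E$, every answer given, and both candidates in step 4, are within $\alpha/4+\alpha/16+\alpha/2<\alpha$ of $P_\chi$. This proves the first claim.

On $E$, step 4 is reached only if $\rho\le 3\alpha/8$. Since $|\tilde P-\hat P_\chi|\le\alpha/16$, the required pair exists, and it leads to two distinct children in the query tree. One of these children has at most half as many leaves below it as the current state has. Call the toss a success if it picks that child, with ties broken by a fixed rule.

In any of the $R$ phases that is not run, or does not present two such children, toss a dummy coin and call heads a success. The successes are then $R$ independent fair trials. If $E$ holds and the oracle gives up, there are at most $\log_2N\le R/4$ successes. By Hoeffding's inequality this has probability at most $e^{-R/8}\le\delta$. ■

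The accuracy guarantee of **Margin** requires no knowledge of $N$, so a completed run carries its own certificate, in the spirit of [9]. The query tree of **Track** has at most $2^k$ leaves. Corollary 2 therefore shows that the exponent of $\log N$ in Theorem 7 cannot be reduced. Freund's bound counts distinct queries rather than leaves, and it can still be the better one when many branches share their queries.

## 4 CONCLUSIONS AND SUGGESTED FUTURE DIRECTIONS

At constant accuracy, the worst-case sample complexity of running a given algorithm with $k$ statistical queries is $\tilde\Theta(\sqrt k)$. The cost of adaptivity remains when the algorithm is public and deterministic, the prior is known, and computation is free. Any better guarantee must use further structure, such as the size of the query tree.

Three questions remain. The first is whether a polynomial lower bound holds when examples have only $\mathrm{poly}(k)$ bits. Our construction stores a separate block for every history, and we do not know how to compress these blocks without computational assumptions.

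The second concerns problems with a binary answer, and learning with unrestricted hypotheses. If such a problem can be solved with $k$ queries of constant accuracy, can it always be solved with $\mathrm{polylog}(k)$ examples? Corollary 2 shows that this cannot be proved by simulating the queries.

The third is whether the number of leaves in Theorem 7 can be replaced by the number of distinct queries in the tree.

## References

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[2] R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning. In *NeurIPS*, 2018.

[3] M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

[4] E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.

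[5] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[6] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

[7] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

[8] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

[9] Y. Freund. Self bounding learning algorithms. In *COLT*, 1998.

[10] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. In *STOC*, 1993.

[12] J. Langford and A. Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51:165–179, 2003.

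[13] K. Nissim, U. Stemmer, and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. In *NeurIPS*, 2023.

[14] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

[15] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.

[16] G. Tardos. Optimal probabilistic fingerprint codes. In *STOC*, 2003.
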